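# The Resolution Limit of Kernel PCA for Data on a Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvectors of a kernel matrix are routinely used as estimates of the eigenfunctions of the kernel. We determine how far down the spectrum this is justified for Laplace, Matérn and ReLU neural tangent kernels. The data are $n$ samples from any smooth positive density on a closed manifold of dimension $d\ge2$. We show that the $k$-th eigenfunction is recovered, at the resolution set by eigenvalue multiplicities, if and only if $k=o(n^{d/(d+1)})$, and we give matching upper and lower bounds on the error. Beyond this index an eigenfunction is spread over about $k^2/n$ empirical eigenvectors, according to a mixture of Cauchy laws that depends explicitly on the density. For uniform data on the sphere we compute the transition exactly. In terms of an explicit parameter $\tau\asymp k^{1+1/d}/n$, the overlap between an eigenspace and its estimate tends to $1-\tau/3$ for $\tau\le1$, and neighboring clusters of eigenvalues merge at $\tau=1$. The results hold for $n^\delta\le k\le n^{1-\delta}$, with $\delta>0$ arbitrarily small.

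## 1. Introduction

How many eigenvectors of an $n\times n$ kernel matrix can be trusted? Kernel PCA (Schölkopf et al., 1998), spectral embeddings and numerical studies of the neural tangent kernel (NTK) all treat these vectors as samples of the eigenfunctions of an integral operator. For a fixed index $k$ and $n\to\infty$ this is known to be correct. In practice, however, the number of components grows with the sample.

Existing analyses of kernel matrices answer this question with perturbation bounds. Such bounds give sufficient conditions for recovery. They do not show that recovery fails when the conditions are violated, and they say nothing about the eigenvectors that come after. Below we settle both points for the standard kernels of finite smoothness.

We first consider general densities on a manifold of dimension $d$. An eigenvalue of index $k$ can have multiplicity of order $k^{1-1/d}$, so we compare the $k$-th eigenfunction with the span of the empirical eigenvectors whose indices are within $w\gtrsim k^{1-1/d}$ of $k$. We prove that the mean squared distance is of order $\min\{1,k^2/(nw)\}$. This places the threshold at $k\asymp n^{d/(d+1)}$. Past the threshold we find the limiting distribution of an eigenfunction over the empirical eigenvectors.

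We next consider uniform data on the sphere, where the eigenspaces are spaces of spherical harmonics. Here we derive the exact limit of the overlap between each eigenspace and its estimate, and find a phase transition at an explicit degree.

These results have three consequences. First, the exponent $d/(d+1)$ depends neither on the smoothness of the kernel nor on the depth of the network. Second, the eigenvalues of the kernel do not determine the error. The density enters separately, and for a Matérn kernel the part of an eigenfunction that lies in a sparse region is spread more widely. Third, past the threshold the empirical eigenvalues have an explicit relative bias of order $k/n$. For the Laplace kernel and the NTK this bias is upward.

## 2. Prior work

Convergence of the spectra of kernel matrices was studied by Koltchinskii and Giné (2000), Zwald and Blanchard (2005) and Rosasco et al. (2010). The eigenvector bounds in this line of work require an absolute spectral gap larger than $n^{-1/2}$. Relative bounds are much stronger. For our spectra, the relative rank condition of Jirak and Wahl (2023) reaches $k\approx\sqrt n$. The weighted perturbation condition of Wahl (2019), combined with a matrix Bernstein inequality, yields the sufficiency of our threshold on the sphere up to logarithmic factors, and we start from the same weighting. Wahl (2022) proved minimax lower bounds for PCA with Gaussian observations. We are not aware of matching lower bounds, or of limit laws past the threshold, for kernel matrices in fixed dimension.

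Bogomolny et al. (2003) observed clusters of eigenvalues, which they called quasi-multiplets, in the distance matrices of random points on a sphere. They argued heuristically that the clusters are present only among the first $\sqrt n$ eigenvalues. Theorem 3 covers these matrices and shows that for $d\ge2$ the correct order is $n^{d/(d+1)}$.

Overlaps between empirical and population eigenvectors are known for features that are linear images of independent coordinates (Ledoit and Péché, 2011; Knowles and Yin, 2017). Cauchy profiles appear for deformed Wigner matrices (Allez and Bouchaud, 2014; Benigni, 2020). Recent local laws replace independence by concentration of quadratic forms in the feature vector (Fan et al., 2026; Ma and Misiakiewicz, 2026). For non-uniform data in fixed dimension the relevant quadratic form does not concentrate, because it depends on the position of the data point. A position-dependent self-consistent equation was derived heuristically for ridge regression by Malzahn and Opper (2001).

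To compute this dependence we invert the kernel operator, so that the density becomes a coefficient that sets the local frequency of the eigenfunctions. Basri et al. (2020) made this reduction for the NTK on the circle. We use its pseudodifferential form, together with the theorems of Hörmander (1968) and Sogge (2017). The leave-one-out computation is classical (Silverstein and Bai, 1995). The idea of controlling resolvent fluctuations by matrix concentration and a restriction estimate appears in the work of Black et al. (2025) on the Anderson model.

## 3. Preliminaries

Let $M$ be a compact smooth manifold without boundary, of dimension $d\ge2$. Let $x_1,\dots,x_n$ be drawn independently from a distribution $P$ with a smooth positive density $p$. Let $K$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. The operator
$$Tf=\int K(\cdot,y)f(y)\,dP(y)$$
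has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with real eigenfunctions $\varphi_j$ that are orthonormal in $L^2(P)$. The functions $e_j=\sqrt{\lambda_j}\,\varphi_j$ form an orthonormal basis of $\mathcal H$.

Kernel PCA computes the eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and an orthonormal eigenbasis $\hat e_1,\hat e_2,\dots$ of $n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$. If $\hat\lambda_j>0$ and $v_j$ is the corresponding unit eigenvector of the kernel matrix, then
$$\langle e_k,\hat e_j\rangle^2=\frac{\lambda_k}{\hat\lambda_j}\Big(\frac1{\sqrt n}\sum_iv_j(i)\varphi_k(x_i)\Big)^2 .$$
The numbers $\langle e_k,\hat e_j\rangle^2$ sum to one over $j$. Given the sample, we let $J_k$ be a random index with these probabilities, and we set
$$\mathrm{err}_k(w)=\sum_{|j-k|>w}\langle e_k,\hat e_j\rangle^2 .$$
This is the squared distance from $e_k$ to the span of $\{\hat e_j:|j-k|\le w\}$.

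We work in either of two settings. In both, $s>d/2$ and $\beta=d/(2s)\in(0,1)$.

**(I) General densities.** For some Riemannian metric, the operator $f\mapsto\int K(\cdot,y)f(y)\,dy$ is an injective classical pseudodifferential operator with principal symbol $b(x)|\xi|^{-2s}$, where $b>0$. With $p$ taken relative to this metric, define
$$\rho(x)=\frac{(b(x)p(x))^\beta}{p(x)\int(bp)^\beta\,dy}.$$

**(II) Uniform data on the sphere.** $P$ is uniform on $\mathbb S^d$ and $K$ is rotation invariant. Its eigenvalue on the spherical harmonics of large degree $\ell$ is $\Lambda_\ell=c\,\ell^{-2s}(1+c'/\ell+O(\ell^{-2}))$, with $c>0$. We also allow this to hold for one parity of $\ell$, with $\Lambda_\ell=0$ for large $\ell$ of the other parity. Here $\rho\equiv1$.

**Proposition 1.** *For $M\subset\mathbb R^D$, setting (I) includes the following kernels.*

- *Every Matérn kernel of smoothness $\nu>0$, with $s=\nu+d/2$ and constant $b$. The Laplace kernel is the case $\nu=1/2$.*
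- *The NTK (Jacot et al., 2018) of a fully connected ReLU network of any depth with input $(x,1)$, that is, with a bias in the first layer. Here $s=(d+1)/2$.*

*For uniform data on $\mathbb S^d$ these kernels belong to setting (II), and so does $\pi-\arccos(x\cdot y)$.*

Throughout, we fix $0<\delta<1/d$ and assume that
$$n^\delta\le k\le n^{1-\delta}.$$
Constants may depend on $M$, $K$, $P$ and $\delta$.

## 4. The eigenvectors of kernel matrices for general densities

### 4.1 The error of recovery

**Theorem 1.** *There are constants $c,C>0$ such that, for all large $n$ and all $w$ with $C\max\{k^{1-1/d},k^2/n\}\le w\le k^{1-\delta}$,*
$$c\,\frac{k^2}{nw}\le\mathbb E\,\mathrm{err}_k(w)\le C\,\frac{k^2}{nw}.$$
*In particular, $\mathbb E\,\mathrm{err}_k(Ck^{1-1/d})\to0$ if and only if $k=o(n^{d/(d+1)})$.*

The theorem holds for every eigenfunction and needs no assumption on spectral gaps. Its last sentence follows by taking the smallest permitted $w$, since $\mathrm{err}_k$ is nonincreasing.

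### 4.2 Explicit law beyond the threshold

Let $\Xi=\int\rho^2dP$. Since $\int\rho\,dP=1$, we have $\Xi\ge1$, with equality only if $\rho\equiv1$.

**Theorem 2.** *Suppose that $k/n^{d/(d+1)}\to\infty$. Let $X$ have law $\varphi_k^2\,dP$, and let $\mathsf C$ be an independent standard Cauchy variable. The Lévy distance between the law of $(J_k-k)\,n/k^2$, given the sample, and the law of*
$$\pi\beta^2\big[\rho(X)\,\mathsf C+(\rho(X)-\Xi)\cot\pi\beta\big]$$
*tends to zero in probability. Moreover,*
$$\frac{\hat\lambda_k}{\lambda_k}=1-\big(\pi\beta\,\Xi\cot\pi\beta+o_P(1)\big)\frac kn .$$

It follows that $\max_j\langle e_k,\hat e_j\rangle^2\to0$ in probability, so relabeling the empirical eigenvectors does not help. On the other hand $k^2/n=o(k)$, so each eigenfunction stays among eigenvectors of comparable index. For a Matérn kernel $\rho\propto p^{\beta-1}$, which is largest where the data are sparse.

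The proofs are given in Appendices A–D. In outline, an eigenfunction with eigenvalue $\lambda$ oscillates near $x$ at frequency $(b(x)p(x)/\lambda)^{1/2s}$, which gives $\sum_{j\le k}\varphi_j(x)^2\approx k\rho(x)$. We show that near $\lambda_k$, sampling acts on the resolvent as if $p(x)$ were multiplied by $1-m(x)$, where
$$m(x)\approx\pi\beta(\cot\pi\beta+i)\,\rho(x)\,k/n .$$
The real part of $m$ shifts the eigenvalues, and the imaginary part spreads the eigenfunctions. We then count the empirical eigenvalues accurately enough to pass from eigenvalues to indices.

## 5. Uniform data on the sphere

We next describe the transition itself, in setting (II). For a degree $\ell$ with $\Lambda_\ell>0$, let $I_\ell=\{j:\lambda_j=\Lambda_\ell\}$, $N_\ell=|I_\ell|$ and $k=\max I_\ell$. Let $g=1-\lambda_{k+1}/\lambda_k$ be the relative gap. The overlap between the eigenspace and its estimate is
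$$O_\ell=\frac1{N_\ell}\sum_{i,j\in I_\ell}\langle e_i,\hat e_j\rangle^2 .$$

**Theorem 3.** *Suppose that $\pi^2N_\ell/(ng^2)\to\tau\in[0,\infty)$. Let $y_\tau\ge0$ be the largest root of $\pi y=\tau\tanh\pi y$.*

*(a) In probability,*
$$O_\ell\to-\frac1\pi\,\mathrm{Im}\int_{-1/2+iy_\tau}^{1/2+iy_\tau}\Big(1-\frac{\tau}{\sin^2\pi u}\Big)\frac{du}u ,$$
*where the path lies in the upper half-plane. For $\tau\le1$ this limit equals $1-\tau/3$.*

*(b) Let $h=(\tau/\pi)\cot\pi\beta$. The measure that puts mass $1/N_\ell$ at each point $h+(\hat\lambda_j/\Lambda_\ell-1)/g$ converges vaguely, in probability, to a measure of period one. If $\tau<1$, the limit vanishes near the half-integers. If $\tau>1$, it has a positive density near them.*

If instead $\pi^2N_\ell/(ng^2)\to\infty$, Theorem 2 gives $O_\ell\to0$.

For the Laplace kernel and the NTK, $g\sim(d+1)/\ell$ and $N_\ell\sim2\ell^{d-1}/(d-1)!$. The clusters of eigenvalues therefore merge at degree
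$$\ell_*=\Big(\frac{(d-1)!\,(d+1)^2}{2\pi^2}\,n\Big)^{1/(d+1)},$$
where the overlap tends to $2/3$. Up to sign and a term of rank one, the matrix of geodesic distances is the kernel matrix of $\pi-\arccos(x\cdot y)$. By interlacing, part (b) applies to it as well.

The proof is in Appendix E. By symmetry $m$ is constant, and its equation reduces to $u+(\tau/\pi)\cot\pi u=\zeta$. This is the equation for free convolution with a semicircle law (Biane, 1997), applied to the counting measure of the integers.

## 6. Conclusion

For kernels of finite smoothness, kernel PCA resolves the spectrum up to index $n^{d/(d+1)}$ and no further. Later eigenfunctions are mixed over $k^2/n$ empirical eigenvectors, with a profile set by the density of the data. Our proofs require $d\ge2$, a manifold without boundary and a smooth positive density. They do not cover the Gaussian kernel or indices $k$ proportional to $n$.

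## A. The population operator

### A.1 Proof of Proposition 1

Let $\iota$ be a smooth embedding of $M$ in a Euclidean space, and let $t=|\iota(x)-\iota(y)|$. Suppose that a kernel is smooth off the diagonal and equals $A(x,y)+B(x,y)t^{2\nu}$ near it, with $A,B$ smooth and $B(x,x)\ne0$. For integer $\nu$, replace $t^{2\nu}$ by $t^{2\nu}\log t$. Such a kernel defines a classical pseudodifferential operator (Hsiao and Wendland, 2008, Section 7.1). In the metric induced by $\iota$, its principal symbol is a nonzero constant times $B(x,x)|\xi|^{-d-2\nu}$. Matérn kernels have this form, and they are injective because their Fourier transforms are positive.

For the NTK with $L\ge1$ hidden layers, put $\tilde x=(x,1)$ and $\iota(x)=\tilde x/|\tilde x|$. Let $\alpha_0\in[0,\pi)$ be the angle between $\tilde x$ and $\tilde y$. Then $K=|\tilde x||\tilde y|\,\Theta_L$, where $\Theta_0=\cos\alpha_0$ and
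$$\cos\alpha_l=\frac{\sin\alpha_{l-1}+(\pi-\alpha_{l-1})\cos\alpha_{l-1}}{\pi},\qquad \Theta_l=\cos\alpha_l+\Big(1-\frac{\alpha_{l-1}}\pi\Big)\Theta_{l-1}.$$
Each $\alpha_l$ extends analytically in $t$ near zero, with $\alpha_l=t+O(t^2)$. Hence so does $\Theta_L$, with derivative $-L(L+1)/(2\pi)$ at zero. Separating even and odd powers of $t$ gives the required form with $\nu=1/2$.

As a power series in $\cos\alpha_0$, the function $\Theta_L$ has nonnegative coefficients that dominate those of $2^{1-L}\cos\alpha_1$. All its even coefficients are therefore positive. Since $\iota(M)$ lies in an open hemisphere, even polynomials are dense in $C(\iota(M))$, and injectivity follows.

A rotation invariant classical operator on $\mathbb S^d$ has a constant principal symbol on unit covectors. Subtracting multiples of $(1-\Delta_{\mathbb S^d})^{-s}$ and $(1-\Delta_{\mathbb S^d})^{-s-1/2}$ thus leaves an operator of order $-2s-2$, which gives (II). Finally, $\pi-\arccos(x\cdot y)$ is a multiple of the kernel of the squared hemispherical transform. Its eigenvalues vanish for even $\ell>0$ and are proportional to $\Gamma(\ell/2)^2/\Gamma((\ell+d+1)/2)^2$ for odd $\ell$ (Rubin, 1999). ∎

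### A.2 Two spectral estimates

Write $\omega_j=\lambda_j^{-1/2s}$. In setting (I), $\Omega=T^{-1/2s}$ is a self-adjoint classical operator of order one, with principal symbol $(bp)^{-1/2s}|\xi|$ (Seeley, 1967). The local Weyl law (Hörmander, 1968) states that, uniformly in $y$,
$$\sum_{\omega_j\le\omega}\varphi_j(y)^2=c_W\,\rho(y)\,\omega^d+O\big((1+\omega)^{d-1}\big). \tag{1}$$
The cospheres of $\Omega$ have nonvanishing curvature. Hence the projection $\Pi_\omega$ onto the span of $\{\varphi_j:\omega\le\omega_j<\omega+1\}$ satisfies
$$\|\Pi_\omega\|_{L^2\to L^q}\lesssim(1+\omega)^{1/q},\qquad q=\frac{2(d+1)}{d-1} \tag{2}$$
(Sogge, 2017, Theorem 5.1.1). In setting (II), (1) follows from the addition theorem, and (2) follows from the same theorem of Sogge applied to the Laplacian.

From now on we use the notation
$$\gamma=k/n,\qquad \Delta=k^{-1/d},\qquad a_j=\lambda_j/\lambda_k,\qquad \hat a_j=\hat\lambda_j/\lambda_k,\qquad \theta=\pi\beta(\cot\pi\beta+i).$$
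Integrating (1) gives $k=c_W\omega_k^d+O(\omega_k^{d-1})$. Therefore, for $t>0$,
$$\sum_{a_j>t}\varphi_j(y)^2=k\rho(y)t^{-\beta}+O\big(k\Delta(1+t^{-\beta})\big). \tag{3}$$

### A.3 The population resolvent

For $z$ with $\eta=\mathrm{Im}\,z>0$, let $r_j=a_j/(a_j-z)$. On $L^2(P)$ define
$$R=\sum_jr_j\,\varphi_j\otimes\varphi_j,\qquad W=\sum_j|r_j|^{1/2}\varphi_j\otimes\varphi_j .$$
We write $R(x,y)$ for the kernel of $R$ relative to $P$, and we identify functions with multiplication operators.

**Lemma 1.** *Let $|z-1|\le1/4$ and $\eta\ge\Delta$. Uniformly in $y$:*

*(a) $\|R\|\lesssim1/\eta$, $\ \sum_j|r_j|\varphi_j(y)^2\lesssim k\log n$, and $\sum_j|r_j|^2\varphi_j(y)^2\lesssim k/\eta$.*

*(b) $R(y,y)=k\big(\theta\rho(y)+O(|z-1|+\Delta/\eta)\big)$. For each fixed $l\ge2$, $|R^l(y,y)|\lesssim k+k\Delta\eta^{-l}$.*

*(c) $\|W\|_{L^2\to L^4}^4\lesssim k\,\eta^{-1/2}\log^2n$.*

*(d) $R\rho=\rho R+RB$ for an operator $B$ with $\|B\|\lesssim\Delta/\eta$.*

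*Proof.* (a) Consider the measure $\sum_j\varphi_j(y)^2\delta_{a_j}$. By (3), it gives mass $O(k\eta)$ to each interval of length $\eta$ in $[1/2,2]$. It gives mass $O(k)$ to $(2,\infty)$ and mass $O(k2^{\beta l})$ to $[2^{-l-1},2^{-l}]$. Sum over these sets and use $\beta<1$.

(b) Put $f(t)=t^l/(t-z)^l$. Then $R^l(y,y)$ is the integral of $f'(t)$ against the left side of (3). The error term of (3) contributes $O(k\Delta\eta^{-l})$. The main term contributes
$$k\rho(y)\,\beta\int_0^\infty\frac{t^{l-1-\beta}}{(t-z)^l}\,dt=k\rho(y)\,\beta\,\frac{\Gamma(l-\beta)\Gamma(\beta)}{\Gamma(l)}\,(-z)^{-\beta}.$$
For $l=1$, use $\Gamma(1-\beta)\Gamma(\beta)=\pi/\sin\pi\beta$ and $(-z)^{-\beta}=e^{i\pi\beta}+O(|z-1|)$.

(c) Let $\omega_*=(\lambda_k\,\mathrm{Re}\,z)^{-1/2s}\asymp k^{1/d}$. For $\omega_j\in[l,l+1)$ we have $|r_j|\lesssim\omega_*/(1+|l-\omega_*|)$ if $l\le2\omega_*$, and $|r_j|\lesssim(\omega_*/l)^{2s}$ otherwise. By (2) and Cauchy–Schwarz over $l$,
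$$\|W\|_{2\to q}^2\lesssim\omega_*^{1+2/q}\log n\asymp k^{1-2/q}\log n .$$
By (a), $\|W\|_{2\to2}^2\lesssim1/\eta$ and $\|W\|_{2\to\infty}^2\lesssim k\log n$. If $d=2$, then $q=6$ and we use $\|f\|_4^4\le\|f\|_2\|f\|_6^3$. If $d\ge3$, then $q\le4$ and we use $\|f\|_4^4\le\|f\|_q^q\|f\|_\infty^{4-q}$.

(d) In setting (II), take $B=0$. In setting (I), $R=(1-z\lambda_k\Omega^{2s})^{-1}$, so $B=z\lambda_k[\Omega^{2s},\rho]R$. The commutator has order $2s-1$. Hence
$$\|B\|\lesssim\|\lambda_k\Omega^{2s-1}R\|=\sup_j\frac1{\omega_j|a_j-z|}\lesssim\frac\Delta\eta ,$$
where we used $\omega_j=\omega_ka_j^{-1/2s}$. ∎

## B. The empirical resolvent

### B.1 Notation

Identify $\mathcal H$ with $\ell^2$ through the basis $(e_j)$. Put $\phi(y)=(\sqrt{a_j}\,\varphi_j(y))_j$ and
$$\hat A=\frac1n\sum_i\phi(x_i)\phi(x_i)^{\mathsf T},\qquad G=(\hat A-z)^{-1}.$$
The eigenvalues of $\hat A$ are the $\hat a_j$, and
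$$G_{kk}=\sum_j\frac{\langle e_k,\hat e_j\rangle^2}{\hat a_j-z}$$
is the Stieltjes transform of the conditional law of $\hat a_{J_k}$.

Let $Z=\mathrm{diag}(|a_j-z|^{-1/2})$, $U=\mathrm{diag}\big((a_j-z)/|a_j-z|\big)$ and $\psi=Z\phi$. Identifying $u\in\ell^2$ with $\sum_ju_j\varphi_j$, we have $\psi(y)^{\mathsf T}u=(Wu)(y)$, $\int\psi\psi^{\mathsf T}dP=W^2$ and $R=WU^{-1}W$. Then
$$G=ZQZ,\qquad Q=(U+Y)^{-1},\qquad Y=\frac1n\sum_i\psi(x_i)\psi(x_i)^{\mathsf T}-W^2 .$$
The operator $Q$ is complex symmetric, and $\|\psi(y)\|^2\lesssim k\log n$ by Lemma 1(a). Let $Q^\circ$ be defined like $Q$ with the term of $x_1$ removed. Finally, set
$$m(y)=\frac1n\,\psi(y)^{\mathsf T}(\mathbb EQ)\psi(y)=\frac1n\,\phi(y)^{\mathsf T}(\mathbb EG)\phi(y).$$

Let $\eta_0=\max\{\gamma,\Delta\}$ and $\eta_1=n^{-\delta^2/2}$, so that $\eta_0\le\eta_1^2$. We write $X\prec x$ if $|X|\le x\log^Cn$ outside an event of probability $O(e^{-c\log^2n})$. Since $\|G\|\le1/\eta$, all the random variables below are bounded by a power of $n$. The exceptional events are therefore negligible in expectations.

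### B.2 Size and fluctuations

**Lemma 2.** *Let $|z-1|\le3\eta_1$ and $\eta\ge\eta_0$. Then $\|Y\|\prec(\gamma/\eta)^{1/2}$ and $\|Q\|+\|Q^\circ\|\prec1$. For deterministic unit vectors $u,v$, we have $\mathrm{Var}(u^{\mathsf T}Qv)\prec\gamma^{1/2}$.*

*Proof.* We use the following Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017). Let $X_i$ be independent centered self-adjoint operators with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$,
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le C\,\frac{\mathrm{tr}\,V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$
For $Y$ we may take $L=C\gamma\log n$ and $V=LW^2$. Outside an exceptional event this gives $\|Y\|\le(\gamma/\eta)^{1/2}\log^2n$.

Apply the same argument at $z'=\mathrm{Re}\,z+i\eta'$ with $\eta'=\eta\log^5n$, and mark the corresponding objects by primes. Then $\|Y'\|\le1/4$, so $\|Q'\|\le2$. Since $Z'\preceq Z$,
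$$\|G'u\|^2=\frac{\mathrm{Im}\,(u^*G'u)}{\eta'}\le\frac{2\|Zu\|^2}{\eta'}.$$
The resolvent identity can be written as $G-G'=(z-z')\,G'^*\big[(\hat A-\bar z')G\big]G'$, and the bracket has norm at most $3\eta'/\eta$. Thus $|u^*Gv|\lesssim(\eta'/\eta)\|Zu\|\|Zv\|$, that is, $\|Q\|\lesssim\log^5n$. Removing $x_1$ changes $Y'$ by $O(\gamma\log n)$, so the same bound holds for $Q^\circ$.

Let $\chi(y)=\psi(y)^{\mathsf T}Q^\circ\psi(y)/n$, so that $\sup_y|\chi(y)|\prec\gamma$. With $\psi_1=\psi(x_1)$, the Sherman–Morrison formula gives
$$Q=Q^\circ-\frac{Q^\circ\psi_1\psi_1^{\mathsf T}Q^\circ}{n(1+\chi(x_1))},\qquad \psi_1^{\mathsf T}Q=\frac{\psi_1^{\mathsf T}Q^\circ}{1+\chi(x_1)}. \tag{4}$$
The factor $(1+\chi(x_1))^{-1}=1-\psi_1^{\mathsf T}Q\psi_1/n$ is always bounded by a power of $n$. Since $x_1$ is independent of $Q^\circ$, the Efron–Stein inequality and Lemma 1(c) give
$$\mathrm{Var}(u^{\mathsf T}Qv)\le n\,\mathbb E|u^{\mathsf T}(Q-Q^\circ)v|^2=\frac1n\,\mathbb E\int\frac{|WQ^\circ u|^2\,|WQ^\circ v|^2}{|1+\chi|^2}\,dP\prec\gamma\eta^{-1/2}\le\gamma^{1/2}.\qquad∎$$

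### B.3 The self-consistent equation

For a large constant $C_0$, let
$$\mathcal D=\{z:\ |\mathrm{Re}\,z-1|\le\eta_1,\ \ C_0\eta_0\le\mathrm{Im}\,z\le\eta_1\}.$$
For a function $f$ with $\|f\|_\infty\|R\|\le1/2$, define
$$\Phi(f)(y)=\frac1n\sum_{l\ge0}\big[(Rf)^lR\big](y,y).$$
By Lemma 1(a), for $l\ge1$,
$$\frac1n\big|[Rf_1R\cdots f_lR](y,y)\big|\le C\,\frac\gamma\eta\,\|R\|^{l-1}\prod_{i}\|f_i\|_\infty . \tag{5}$$
Hence the series converges, and $\Phi$ has Lipschitz constant $O(\gamma/\eta)$ in the supremum norm.

**Lemma 3.** *There is $c>0$ such that, uniformly in $z\in\mathcal D$, we have $\|m\|_\infty\lesssim\gamma$, $\|m\|_\infty\|R\|\le1/2$ and*
$$m=\Phi(m)+O(n^{-c}\gamma^2/\eta). \tag{6}$$
*For every $i$ with $\lambda_i=\lambda_k$,*
$$\mathbb EG_{ii}=\sum_{l\ge0}\langle\varphi_i,(Rm)^lR\varphi_i\rangle+O(n^{-c}\gamma/\eta^2),\qquad \mathrm{Var}\,G_{ii}=O(n^{-c}/\eta^2). \tag{7}$$

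*Proof.* By (4), $\|Q-Q^\circ\|\prec\gamma$. Integrating (4) over $x_1$ first gives the better bound $\|\mathbb E(Q-Q^\circ)\|\prec1/(n\eta)$. Both $\chi(y)$ and $\chi(y)/(1+\chi(y))$ differ from $\psi(y)^{\mathsf T}Q\psi(y)/n$ by a term $\prec\gamma^2$. Lemma 2 therefore yields
$$\sup_y\Big(\mathbb E\Big|\frac{\chi(y)}{1+\chi(y)}-m(y)\Big|^2\Big)^{1/2}\prec\gamma^{5/4}. \tag{8}$$
By exchangeability and (4),
$$\mathbb E[YQ]=W^2\,\mathbb E(Q^\circ-Q)-\int\psi\psi^{\mathsf T}\,\mathbb E\Big[\frac{\chi}{1+\chi}\,Q^\circ\Big]dP .$$
The first term has norm $\prec1/(n\eta^2)=(\gamma/\eta)/(k\eta)$, and $k\eta\ge k\Delta\ge\sqrt k$.

In the second term we replace $\chi/(1+\chi)$ by $m$. Tested against unit vectors $u,v$, the error is at most the left side of (8) times
$$\|Wu\|_2\,\big(\mathbb E\|WQ^\circ v\|_2^2\big)^{1/2}\prec1/\eta .$$
Since $\|m\|_\infty\prec\gamma$, we may then replace $\mathbb EQ^\circ$ by $\mathbb EQ$ at a cost $\prec\gamma^2/\eta$. Taking expectations in $(U+Y)Q=I$, we obtain
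$$(U-WmW)\,\mathbb EQ=I+O(n^{-c}\gamma/\eta)$$
in operator norm.

Suppose that $\|m\|_\infty\|R\|\le1/2$. Then $\|WmW\|\le1/2$, and we can invert $U-WmW$ by a Neumann series. Evaluating the result on $\psi(y)$ gives (6), after decreasing $c$. Since $G_{ii}=Q_{ii}/|1-z|$, its $(i,i)$ entry and Lemma 2 give (7). By (5), (6) and Lemma 1(b),
$$\|m\|_\infty\le C\gamma+C(\gamma/\eta)\|m\|_\infty .$$
If $C_0$ is large, it follows that $\|m\|_\infty\le2C\gamma$ and $\|m\|_\infty\|R\|\le1/4$.

The supposition holds when $\eta=\eta_1$, because $\|m\|_\infty\prec\gamma$. The quantity $\|m\|_\infty\|R\|$ is deterministic and continuous in $z$, and we have shown that it takes no value in $(1/4,1/2]$. So the supposition holds throughout $\mathcal D$. ∎

## C. Counting the eigenvalues

Define
$$N(x)=\#\{j:a_j>x\},\qquad S(z)=\sum_j\frac{a_j}{a_j-z},\qquad F(z)=\sum_j\log\Big(1-\frac{a_j}z\Big),$$
using the principal logarithm. Define $\hat N,\hat S,\hat F$ in the same way from the $\hat a_j$. Note that $F'=-S/z$ and $\hat F'=-\hat S/z$.

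**Lemma 4.** *Uniformly in $z\in\mathcal D$,*
$$\mathbb E\hat S-n\!\int\! m\,dP\prec\gamma k,\qquad \mathrm{Var}\,\hat F\prec\gamma k,\qquad \mathrm{Var}\,\hat S\prec\gamma k/\eta^2,$$
$$\mathbb E\hat F-F=\gamma k\Big(-\tfrac12\theta^2\,\Xi+O(\eta_0/\eta)+o(1)\Big). \tag{9}$$

*Proof.* We have $\hat S=\mathrm{tr}(\hat AG)$. By (4), $\mathbb E\hat S=n\int\mathbb E[\chi/(1+\chi)]\,dP$, and the integrand differs from $m$ by a term $\prec\gamma^2$. This proves the first claim.

Removing $x_1$ changes $\hat F$ by $\log(1+\chi(x_1))\prec\gamma$. The Efron–Stein inequality gives $\mathrm{Var}\,\hat F\prec n\gamma^2=\gamma k$ in the whole region of Lemma 2. Cauchy's formula on a circle of radius $\eta/2$ then bounds $\mathrm{Var}\,\hat S$.

We prove (9) first for $\eta=\eta_1$. Here $\|Y\|\prec n^{-c}$, and outside an exceptional event
$$\hat F-F=\mathrm{tr}\log(I+U^{-1}Y)=\mathrm{tr}(U^{-1}Y)-\tfrac12\mathrm{tr}\big[(U^{-1}Y)^2\big]+O\big(\|Y\|\,\|Y\|_{\mathrm{HS}}^2\big).$$
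The branches agree by continuity along the segment from $\mathbb E\hat A$ to $\hat A$. The first term has mean zero, and $\mathbb E\|Y\|_{\mathrm{HS}}^2\le n^{-1}\int\|\psi\|^4dP\prec\gamma k$. By Lemma 1,
$$\mathbb E\,\mathrm{tr}\big[(U^{-1}Y)^2\big]=\frac1n\Big(\int R(y,y)^2dP-\mathrm{tr}\,R^2\Big)=\gamma k\,(\theta^2\Xi+o(1)).$$
This gives (9) at $\eta=\eta_1$.

For smaller $\eta$, integrate (6) over $y$. The term $l=0$ of $n\Phi(m)$ gives $S$. The term $l=1$ gives $\int m(y)R^2(y,y)\,dP$, which is $O(\gamma k+\gamma k\Delta/\eta^2)$ by Lemma 1(b). By (5), the remaining terms give $O(\gamma^2k/\eta^2)$. Hence
$$|\mathbb E\hat S-S|\lesssim\gamma k\Big(\frac{\eta_0}{\eta^2}+\frac{n^{-c}}\eta+\log^Cn\Big).$$
Integrating $\mathbb E\hat F'-F'$ along the vertical segment from height $\eta_1$ down to height $\eta$ proves (9). ∎

The next identity recovers the counting function from $F$ and $S$. Let
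$$\kappa(v)=\arctan(1/v)-\frac v{1+v^2},\qquad\kappa(0)=-\frac\pi2 .$$
Away from zero $\kappa$ is odd and continuous, and $|\kappa(v)|\lesssim(1+|v|)^{-3}$.

**Lemma 5.** *For $x,\sigma>0$, define $z=z(x,\sigma)$ by $1/z=1/x-i\sigma$. For $a_j>0$, put $v_j=(1/x-1/a_j)/\sigma$. Then*
$$\pi N(x)=\mathrm{Im}\,F(z)+\sigma\,\mathrm{Re}\,(zS(z))+\sum_j\kappa(v_j),\qquad \sum_j\frac1{1+v_j^2}=\sigma\,\mathrm{Im}\,(zS(z)). \tag{10}$$
*The same identities hold for the empirical quantities.*

*Proof.* We have $\sigma za_j/(a_j-z)=1/(v_j-i)$ and $1-a_j/z=a_j\sigma(i-v_j)$. For $v\neq0$, the argument of $i-v$ is $\pi\mathbf 1_{v>0}-\arctan(1/v)$, and for $v=0$ it is $\pi/2$. Sum over $j$. ∎

For $x$ near one, $z(x,\sigma)=x+i\sigma x^2+O(\sigma^2)$. By (10),
$$|\hat N(x)-N(x)|\lesssim|\hat F-F|+\sigma(|\hat S|+|S|).$$
On $\mathcal D$ we have $|\mathbb E\hat F-F|\lesssim\gamma k$ and $|\mathbb E\hat S|+|S|\lesssim k$. By Lemma 4 and Chebyshev's inequality, there is a constant $C_1$ such that, for $|x-1|\le\eta_1/2$ and $2C_0\eta_0\le\sigma\le\eta_1/2$,
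$$\Pr\big(|\hat N(x)-N(x)|>C_1k\sigma\big)\le\frac{\log^Cn}{n\sigma^2}=o(\gamma/\sigma). \tag{11}$$

## D. General densities

### D.1 Proof of Theorem 1

Let $D=\hat a_{J_k}-1$ and $f(\eta)=\mathbb E[D^2/(D^2+\eta^2)]$, where the expectation is over both the sample and $J_k$. At $z=1+i\eta$ we have $f(\eta)=1-\mathrm{Re}\,[(1-z)\,\mathbb EG_{kk}]$. Since $R\varphi_k=\varphi_k/(1-z)$, (7) gives
$$f(\eta)=\frac1\eta\int(\mathrm{Im}\,m)\,\varphi_k^2\,dP+O\Big(\frac{\gamma^2}{\eta^2}+n^{-c}\frac\gamma\eta\Big).$$
By (5), (6) and Lemma 1(b), $\mathrm{Im}\,m=\gamma\big(\pi\beta\rho+O(\eta+\eta_0/\eta)\big)$. The function $\rho$ is bounded above and away from zero. Hence, for a large constant $C_2$,
$$f(\eta)\asymp\gamma/\eta\qquad\text{for }C_2\eta_0\le\eta\le\eta_1 .$$

For any $L\ge1$,
$$f(L\eta)-\frac2{L^2}f(\eta)\le\Pr(|D|>\eta)\le2f(\eta).$$
Taking $L$ to be a large constant, we conclude that
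$$\Pr(|D|>\eta)\asymp\gamma/\eta\qquad\text{for }C_2\eta_0\le\eta\le\eta_1/L. \tag{12}$$

It remains to pass from eigenvalues to indices. We have $\mathbb E\,\mathrm{err}_k(w)=\Pr(|J_k-k|>w)$, and the assumption on $w$ gives $C\eta_0\le w/k\le\eta_1^2$. By (3), $N(x)=kx^{-\beta}+O(k\Delta)$ for $x$ near one.

For the upper bound, take $\sigma=c_1w/k$ with $c_1$ a small constant, and apply (11) at $x=1\pm2\sigma$. Outside an event of probability $o(\gamma/\sigma)$, every $j$ with $|\hat a_j-1|\le\sigma$ satisfies $|j-k|\le w$.

For the lower bound, take $\sigma=w/k$, and apply (11) at $x=1\pm L'\sigma$ with $L'$ a large constant. Outside an event of probability $o(\gamma/\sigma)$, every $j$ with $|j-k|\le w$ satisfies $|\hat a_j-1|\le L'\sigma$.

If $C$ is large, both choices lie in the ranges of (11) and (12). Both bounds now follow from (12), since $\gamma/\sigma\asymp k^2/(nw)$. ∎

### D.2 Proof of Theorem 2

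We use a standard fact. If Stieltjes transforms of positive measures converge on an open subset of the upper half-plane, then they converge locally uniformly on the whole half-plane, and the measures converge vaguely. The version for convergence in probability follows by passing to subsequences.

By assumption $\Delta=o(\gamma)$. Let $z=1+\gamma\zeta$, where $\zeta$ is fixed and $\mathrm{Im}\,\zeta$ exceeds a large constant. Then $z\in\mathcal D$ and $\Delta/\eta\to0$.

**Step 1: solving the equation for $m$.** Fix $l\ge1$. Using Lemma 1(d), move each factor $\rho$ in $(R\rho)^lR$ to the left. This produces $\rho^lR^{l+1}$ and finitely many terms of the form $\rho^jRB'R$ with $\|B'\|\lesssim\Delta\eta^{-l}$. By Lemma 1(a,b), uniformly in $y$,
$$[(R\rho)^lR](y,y)=o(k\eta^{-l}),\qquad \langle\varphi_k,(R\rho)^lR\varphi_k\rangle=\frac{\int\rho^l\varphi_k^2\,dP}{(1-z)^{l+1}}+o(\eta^{-l-1}).$$

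Put $m_*=\gamma\theta\rho$. The series in (6) and (7) are dominated by geometric series, so we may take limits term by term. The first estimate and Lemma 1(b) give $\Phi(m_*)=m_*+o(\gamma)$. Since $\Phi$ is a contraction, (6) implies $\|m-m_*\|_\infty=o(\gamma)$. The second estimate and (7) then give
$$\gamma G_{kk}=\int\frac{\varphi_k^2\,dP}{-\zeta-\theta\rho}+o_P(1).$$

The integral is the Stieltjes transform of $\pi\beta\rho(X)(\mathsf C-\cot\pi\beta)$. The laws of $\rho(X)$ are supported in a fixed compact subset of $(0,\infty)$, so we may assume along a subsequence that they converge. We conclude that the conditional law of $(\hat a_{J_k}-1)/\gamma$ approaches, in probability, the law of
$$\pi\beta\rho(X)(\mathsf C-\cot\pi\beta). \tag{13}$$

**Step 2: the counting function.** By Lemma 1(b), Lemma 4 and Step 1, both $S(z)/k$ and $\hat S(z)/k$ tend to $\theta$. Consider the counting measures of the points $(a_j-1)/\gamma$ and of the points $(\hat a_j-1)/\gamma$. After division by $\gamma k$, both therefore converge vaguely to $\beta$ times Lebesgue measure.

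Apply (10) with $x=1+\gamma t$ and $\sigma=L\gamma$, for fixed $t$ and fixed large $L$. The second identity in (10) shows that the terms with $|v_j|>V$ contribute $O_P(\gamma k/V)$ to the sums of $\kappa$. Since $\kappa$ is odd, vague convergence shows that both sums are $o_P(\gamma k)$. The middle terms of the two identities also differ by $o_P(\gamma k)$. Finally, $\gamma k\ge\sqrt k$, so Lemma 4 gives $\hat F-\mathbb E\hat F=o_P(\gamma k)$. By (9),
$$\hat N(x)-N(x)=\gamma k\big(-\pi\beta^2\,\Xi\cot\pi\beta+O(1/L)+o_P(1)\big).$$
Since $L$ is arbitrary and $N(x)=k-\beta t\gamma k+o(\gamma k)$, we obtain
$$\frac{\hat N(1+\gamma t)-k}{\gamma k}\to-\beta t-\pi\beta^2\,\Xi\cot\pi\beta \tag{14}$$
in probability. By monotonicity, the convergence is locally uniform in $t$.

Substituting (13) for $t$ in (14), and using the symmetry of $\mathsf C$, gives the law of $(J_k-k)/(\gamma k)$. The right side of (14) vanishes at $t=-\pi\beta\,\Xi\cot\pi\beta$, which gives the formula for $\hat\lambda_k$. ∎

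## E. The sphere: proof of Theorem 3

In setting (II) we have $g\asymp\Delta$ and $N_\ell/g\sim\beta k$. Since $\tau<\infty$, also $\gamma\lesssim g$.

**Step 1: the population spectrum.** The distinct values of $a_j$ near one are $1+g(l+o(1))$, $l\in\mathbb Z$, each with multiplicity $N_\ell(1+o(1))$. For $u,u'$ in the upper half-plane it follows that, locally uniformly,
$$\frac g{N_\ell}\big(S(1+gu)-S(1+gu')\big)\to\sum_{l\in\mathbb Z}\Big(\frac1{l-u}-\frac1{l-u'}\Big)=\pi(\cot\pi u'-\cot\pi u).$$
Here we used that, by (3), the terms with $|a_j-1|>Lg$ contribute $O(1/L)$. Letting $u'\to i\infty$ and using Lemma 1(b), we get
$$\frac g{N_\ell}\,S(1+gu)\to\pi(\cot\pi\beta-\cot\pi u). \tag{15}$$

**Step 2: the limiting equation.** Let $z=1+g(\zeta-h)$, with $\zeta$ fixed and $\mathrm{Im}\,\zeta$ large. By rotation invariance $m$ is a constant. Summing the series in (6) gives
$$nm=\frac1{1-m}\,S\Big(\frac z{1-m}\Big)+o(k).$$
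The ratio $m/g$ is bounded. By (15), every limit point $u$ of $\zeta-h+m/g$ solves
$$H(u):=u+\frac\tau\pi\cot\pi u=\zeta .$$
Since $H'(u)\to1$ as $\mathrm{Im}\,u\to\infty$, there is only one solution $u(\zeta)$ within a given bounded distance of $\zeta$. By (7) and Lemma 4, in probability,
$$\frac g{N_\ell}\sum_{i\in I_\ell}G_{ii}\to-\frac1{u(\zeta)},\qquad \frac g{N_\ell}\,\hat S(z)\to\pi\big(\cot\pi\beta-\cot\pi u(\zeta)\big). \tag{16}$$

Put $t_j=h+(\hat a_j-1)/g$, and define
$$\mu_n=\frac1{N_\ell}\sum_{i\in I_\ell}\sum_j\langle e_i,\hat e_j\rangle^2\delta_{t_j},\qquad \nu_n=\frac1{N_\ell}\sum_{j:\,\hat a_j>0}\delta_{t_j}.$$
By (16), $\mu_n$ and $\nu_n$ converge vaguely in probability to deterministic measures $\mu$ and $\nu$. Since $u(\zeta)/\zeta\to1$ as $\zeta\to i\infty$, the measure $\mu$ has mass one, so $\mu_n\to\mu$ weakly. As $-1/u$ is the Stieltjes transform of $\mu$, the function $u$ extends to an analytic map of the upper half-plane into itself. By uniqueness and analytic continuation,
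$$H(u(\zeta))=\zeta,\qquad u(\zeta+1)=u(\zeta)+1,\qquad u(-\bar\zeta)=-\overline{u(\zeta)} .$$
Thus $\nu$ has period one and is symmetric about each half-integer.

**Step 3: the gaps.** By these symmetries, for $v>0$ we have $u(1/2+iv)=1/2+iy$, where $y>0$ solves
$$y-\frac\tau\pi\tanh\pi y=v .$$
As $v\downarrow0$, this solution decreases to $y_\tau$. Both limits in (16) remain bounded along this line, so neither $\mu$ nor $\nu$ has an atom at $\pm1/2$.

If $\tau\ne1$, then $H'(1/2+iy_\tau)=1-\tau/\cosh^2\pi y_\tau>0$. Near $\zeta=1/2$, the function $u$ therefore agrees with a local analytic inverse of $H$. For $\tau<1$ we have $y_\tau=0$, and this inverse is real on the real axis, so $\nu$ vanishes near $1/2$. For $\tau>1$, the measure $\nu$ has a continuous density near $1/2$, whose value there is $\tanh\pi y_\tau>0$. This proves (b).

**Step 4: matching the indices.** Let $x=1\pm g/2$ and $\hat x=x-gh$. Take $\sigma=Lg$ with $L$ fixed and large, and write $z=z(x,\sigma)$ and $\hat z=z(\hat x,\sigma)$. We compare (10) for $N(x)$ with (10) for $\hat N(\hat x)$.

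In each case the limiting counting measure is symmetric about the point in question and has no atom there. As in Appendix D.2, both sums of $\kappa$ are therefore $o_P(N_\ell)$. By (15) and (16), at this height $S$ and $\hat S$ equal $k(\theta+O(e^{-L})+o_P(1))$. So the middle terms differ by $N_\ell(O(Le^{-L})+o_P(1))$. Since $F'=-S/z$,
$$\mathrm{Im}\,\big(F(\hat z)-F(z)\big)=N_\ell\big(\pi h+O(e^{-L})+o(1)\big).$$
By Lemma 4 and the relation $\pi^2\beta^2\gamma k/N_\ell\to\tau$,
$$\mathrm{Im}\,\big(\hat F(\hat z)-F(\hat z)\big)=N_\ell\big(-\pi h+O(1/L)+o_P(1)\big).$$
The leading terms cancel. As $L$ is arbitrary, $\hat N(\hat x)=N(x)+o_P(N_\ell)$.

Consequently, the sets $I_\ell$ and $\{j:-1/2<t_j\le1/2\}$ differ in $o_P(N_\ell)$ indices. Each index carries mass at most $1/N_\ell$ in $\mu_n$. Hence $O_\ell\to\mu([-1/2,1/2])$ in probability.

**Step 5: evaluating the limit.** By Stieltjes inversion,
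$$\mu([-1/2,1/2])=-\frac1\pi\,\mathrm{Im}\int\frac{d\zeta}{u(\zeta)},$$
along a path in the upper half-plane that leaves $-1/2$ and reaches $1/2$ vertically. Substituting $\zeta=H(u)$, with $H'(u)=1-\tau/\sin^2\pi u$, gives the integral in (a).

If $\tau\le1$, then $y_\tau=0$. The path and its reversed mirror image form a clockwise loop around zero that encloses no other pole. The limit is thus the residue of $H'(u)/u$ at zero. Since $1/\sin^2\pi u=1/(\pi u)^2+1/3+O(u^2)$, this residue is $1-\tau/3$. ∎
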